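\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NNN}{\mathcal{N}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\GGG}{\mathcal{G}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ddiag}{\mathrm{ddiag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{On the number of local maxima in the rank-two approach\\ to $\ZZ_2$ synchronization}
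\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank-two Burer--Monteiro relaxation of $\ZZ_2$ synchronization has no spurious local maxima above the exact recovery threshold. Far below that threshold, its local maxima still correlate with the ground truth. We ask how many of them there are. For signal-to-noise ratios $\lambda$ between $20\sqrt{\log\log n}$ and the threshold, we show that with high probability their number is $2^{(e-1/e+o(1))\,n\Phi(-\lambda)}$, where $\Phi$ is the Gaussian distribution function. In the critical window, the number converges in law to $2^{\max(K-1,0)}$ with $K$ Poisson. All but one of the local maxima are spurious. Yet, in the first range, each of them rounds to an estimator with the optimal number of errors, including the leading constant.
\end{abstract}

\section{Introduction}

A common way to estimate $n$ signs from noisy pairwise products is to replace each sign by a point on the unit circle and run a local optimization method. This is the rank-two case of the low-rank approach to semidefinite programming \citep{BMZ,BM}. \citet{BBV} gave two kinds of guarantees for it. When the signal is very strong, every second-order critical point equals the ground truth. When the signal-to-noise ratio $\lambda$ merely exceeds a constant, every such point correlates with the ground truth.

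The first guarantee has since been made sharp. After work by \citet{Ling}, \citet{MABB} and \citet{REW}, \citet{McRae} proved it for $\lambda\ge\sqrt{(2+\epsilon)\log n}$, which matches the threshold for exact recovery. The second was extended to higher ranks by \citet{MMMO}. It tells us where the local maxima are, but not whether there is one of them or many. The failure of exact recovery does not decide this, since the landscape could have a single maximum that differs from the truth. Spurious local maxima have been constructed for specially designed cost matrices \citep{WW,OSV}, but those constructions do not address the random model.

This paper counts the local maxima in the partial recovery regime. Each index whose observations nearly cancel, to within $1/\lambda$, leaves the axis of the ground truth and can settle on either side of it. We show that essentially all of these binary choices can be made freely, and that there are essentially no other local maxima. This gives the logarithm of the count to first order once $\lambda\ge20\sqrt{\log\log n}$, and the limit law of the count itself at the threshold. It also gives the exact asymptotics of the correlation that \citet{BBV} bounded from below.

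The mechanism has precedents in physics. \citet{Villain} described frustrated spins that tilt away from the magnetization, and \citet{GT} predicted the freezing of transverse components in mean-field vector spin glasses. The quantity $1/\lambda$ is an Onsager reaction term, as in the study of metastable states by \citet{BrayMoore} and of semidefinite relaxations by \citet{JMR}. These works are not rigorous. A related local correction governs tightness of a relaxation for community detection in \citep{GFL}. Rigorous counts of local optima usually go through the Kac--Rice formula, and give the logarithm of the expected count up to $o(n)$ \citep{ABC,BMMN}. Here the whole logarithm is $o(n)$, and we want its typical value. We therefore construct the maxima directly, and use the Kac--Rice formula only to compare two counts, without evaluating either.

\subsection*{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|\cdot\|_\op$ for the operator norm, and $|\cdot|$ for the norm on $\RR^2$. For a matrix $M$, $M_i$ is a row, $M_U$ is the set of rows indexed by $U$, and $M_{UV}$ is a block. The map $\ddiag$ keeps only the diagonal, and $\circ$ is the entrywise product. The standard Gaussian distribution function is $\Phi$. The constants $c,C$ and those in $O(\cdot)$ are absolute. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

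\section{$\ZZ_2$ Synchronization below the exact recovery threshold}

Let $z\in\{\pm1\}^n$, and let $W$ be symmetric with independent $\NNN(0,1)$ entries above the diagonal. We observe the matrix $A$ with zero diagonal and
\[
A_{ij}=\frac\lambda n z_iz_j+\frac1{\sqrt n}W_{ij},\qquad i\ne j,
\]
where $\lambda$ may depend on $n$. The threshold for exact recovery is $\lambda\approx\sqrt{2\log n}$ \citep{Bandeira}. Below it, the benchmark is $n\Phi(-\lambda)$ errors: an oracle that knows all the other labels still errs on a uniformly random $z_i$ with probability $\Phi(-\lambda\sqrt{1-1/n})$. The semidefinite relaxation is known to attain the right exponent, with an error rate $\exp(-(1-o(1))\lambda^2/2)$ \citep{FC,GZ}.

The rank-two problem is
\begin{equation}\label{eq:BM}
\max\ f(Q)=\tfrac12\trace(Q^TAQ)\quad\text{over } Q=[x\ y]\in\RR^{n\times2}\text{ with unit rows } q_i=(x_i,y_i).
\end{equation}
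Set $\Lambda=\ddiag(AQQ^T)$, with diagonal entries $\Lambda_i$. A feasible $Q$ is a \emph{second-order critical point} if
\begin{equation}\label{eq:SOCP}
AQ=\Lambda Q\qquad\text{and}\qquad H:=\Lambda-A\circ(QQ^T)\succeq0 .
\end{equation}
In the angles $q_i=(\cos\theta_i,\sin\theta_i)$, the Hessian of $f$ is $-H$. We use the following result of \citet[Section~3.1]{BBV}: every second-order critical point satisfies
\begin{equation}\label{eq:BBV}
\|Q^Tz\|\ge(1-8\gamma/\lambda)\,n\qquad\text{whenever}\qquad\|A-\tfrac\lambda nzz^T\|_\op\le\gamma .
\end{equation}

\subsection{Counting the local maxima}

Let $N$ be the number of distinct matrices $QQ^T$ with $Q$ a local maximum of \eqref{eq:BM}. Thus maxima that differ by a rotation or reflection are counted once. The optimal value is convex in $A$, hence differentiable almost everywhere, so the optimal $QQ^T$ is almost surely unique. The other $N-1$ local maxima are spurious. Define
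\[
\mu=(e-e^{-1})\,n\Phi(-\lambda).
\]

Here is the heuristic behind this quantity. Take $z=\1$ and $h=A\1$, and suppose most rows of $Q$ are close to $(1,0)$. If row $i$ has a transverse component $y_i$, then each other row $j$ tilts by about $A_{ij}y_i/\lambda$ in response. Including this response, row $i$ contributes about $h_ix_i+y_i^2/(2\lambda)$ to $f$. On the unit circle this function has one local maximum if $|h_i|>1/\lambda$, and two if $|h_i|<1/\lambda$. The number of indices of the second kind is about $\mu$.

\begin{theorem}\label{thm:count}
If $\lambda\ge20\sqrt{\log\log n}$ and $\mu\to\infty$, then with high probability
\[
\log_2N=(1+o(1))\,\mu .
\]
In particular, if $\lambda^2=\alpha\log n$ with $0<\alpha<2$, then
$\log_2N=(e-e^{-1}+o(1))\,n^{1-\alpha/2}/\sqrt{2\pi\alpha\log n}$.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound we use Proposition~\ref{prop:lower}. In its notation, $|R_0|=(1+o(1))\mu$ with high probability. Moreover $e^{1/\kappa}>n$ and $\kappa^{10}n\ge2\mu$, so $R=R_0$ with high probability.
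\end{proof}

The condition $\mu\to\infty$ holds all the way up to the following window.

\begin{theorem}\label{thm:window}
Let $\lambda^2=2\log n-\log\log n+t+o(1)$ with $t\in\RR$ fixed. Then $N$ converges in distribution to $2^{\max(K-1,0)}$, where $K$ is Poisson with mean $\mu_t=\pi^{-1/2}\sinh(1)\,e^{-t/2}$. In particular, the probability that \eqref{eq:BM} has no spurious local maximum tends to $(1+\mu_t)e^{-\mu_t}$.
\end{theorem}
\begin{proof}
Here $\mu\to\mu_t$. By Lemmas~\ref{lem:shape}(b) and~\ref{lem:gauss}(a), with high probability all the exceptional sets $T(Q)$ are empty. By Lemma~\ref{lem:stable}, a normalized second-order critical point is then determined by the signs of $y_i$ at the soft indices. By Lemma~\ref{lem:gauss}(b) there are at most $\bar m$ soft indices. The reflection $y\mapsto-y$ reverses all the signs and preserves $QQ^T$, so $N\le2^{\max(\bar m-1,0)}$.

Since $|R|$ is bounded in probability and $N$ is a positive integer, Proposition~\ref{prop:lower} gives $N\ge2^{\max(|R|-1,0)}$ with high probability. Both $\bar m$ and $|R|$ converge in distribution to $K$.
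\end{proof}

The next result shows that the spurious maxima cost nothing statistically, to first order.

\begin{theorem}\label{thm:quality}
Under the assumptions of Theorem~\ref{thm:count}, with high probability and uniformly over all second-order critical points $Q$,
\[
\|Q^Tz\|=n-(1+o(1))\,\mu ,
\]
and the signs of the top eigenvector of $QQ^T$ differ from one of $\pm z$ in $(1+o(1))\,n\Phi(-\lambda)$ entries.
\end{theorem}
\begin{proof}
We use Lemmas~\ref{lem:shape} and~\ref{lem:gauss}, with $z=\1$ and $Q$ normalized. They give $|T(Q)|=o(\mu)$. We have $n-\|Q^T\1\|=\sum_i(1-x_i)=\|D\|^2/2$. Let $\psi(s)$ be the length of $\{t\in[-1,1]:t\ge s\}$. Summing separately over $T(Q)$, the soft indices, the stiff indices and $V$,
\[
\sum_i\big|1-x_i-\psi(h_i/\chi)\big|\le2|T(Q)|+\kappa\bar m+4\kappa^{-2}\|E_B\|^2+\|D_V\|^2=o(\mu)+o(\|D\|^2).
\]
By Lemma~\ref{lem:gauss}(c), $\sum_i\psi(h_i/\chi)=\int_{-1}^1\#\{i:h_i/\chi\le t\}\,dt=(1+o(1))\mu$. This proves the first claim.

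Since $\1^Ty=0$, we have $Q^TQ=\diag(n,0)+O(\|D\|^2)$. So the top eigenvector of $QQ^T$, suitably scaled, has entries $x_i+O(\mu/n)$. Outside $T(Q)$ we have $x_i=1-\psi(h_i/\chi)+O(\kappa)$, by Lemma~\ref{lem:shape}(c,d) and \eqref{eq:normalize}. The sign of the $i$th entry is therefore that of $h_i$, unless $i\in T(Q)$ or $|h_i/\chi|\le C\kappa$. Lemma~\ref{lem:gauss}(c) gives the second claim.
\end{proof}

Theorem~\ref{thm:quality} replaces the deficit $O(n/\lambda)$ in \eqref{eq:BBV} by its exact asymptotic value. With Theorem~\ref{thm:count}, it shows that the deficit of any one local maximum determines how many there are:
\[
N=2^{(1+o(1))(n-\|Q^Tz\|)}.
\]

For constant $\lambda$ we prove less, though enough to show that spurious maxima persist.

\begin{theorem}\label{thm:fixed}
For every sufficiently large fixed $\lambda$,
\[
\liminf_{n\to\infty}\PP\Big(\log_2N\ge\exp\big(e^{\lambda^2/100}\big)-3\Big)\ge1-Ce^{-\lambda^2/100}.
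\]
\end{theorem}
\begin{proof}
In Proposition~\ref{prop:lower}, $|R_0|$ grows linearly in $n$, so $|R|=\lfloor e^{1/\kappa}\rfloor$ with high probability.
\end{proof}

\begin{remark}[Scope]
We expect $N$ to be exponential in $n$ for large fixed $\lambda$, but do not prove it. The constants $20$ and $100$ are not optimized. The mechanism is specific to rank two, since at higher rank the possible transverse directions of a row form a connected sphere.
\end{remark}

\section{Proof of the main results}

Conjugating by $\diag(z)$, we assume $z=\1$. Throughout, $\lambda_0\le\lambda\le2\sqrt{\log n}$ for a large absolute constant $\lambda_0$. This covers all four theorems. Errors are measured by powers of
\[
\kappa=e^{-\lambda^2/100},\qquad\text{for which}\qquad n\ge\kappa^{-25},\qquad\mu\le\kappa^{50}n .
\]
Any fixed positive power of $\kappa$ absorbs polynomial factors in $\lambda$. If $\lambda\ge20\sqrt{\log\log n}$, then $\kappa\le(\log n)^{-4}$.

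Let $P=I-\1\1^T/n$. Let $G$ be a GOE matrix with off-diagonal variance $1/n$, and let $g\sim\NNN(0,I_n)$ and $\lambda_1\sim\NNN(\lambda,2/n)$, all independent. By orthogonal invariance,
\begin{equation}\label{eq:coupling}
\hat A=PGP+\tfrac1n\big(Pg\1^T+\1g^TP\big)+\tfrac{\lambda_1}n\1\1^T
\end{equation}
is distributed as $\frac\lambda n\1\1^T$ plus a GOE matrix. We may thus take $A=\hat A-\ddiag(\hat A)$. Replacing $A$ by $\hat A$ in \eqref{eq:BM} changes $f$ by a constant.

We call $Q$ \emph{normalized} if $\1^Ty=0$ and $\1^Tx\ge0$, which a rotation always achieves. We write $q_\star=(1,0)$, $J=\diag(0,1)$ and $D=Q-\1q_\star$.

\subsection{The shape of second-order critical points}

This subsection is deterministic. The next definition expresses that a set $V$ of typical rows responds linearly to the few remaining rows, with reaction coefficient $\chi$. Lemma~\ref{lem:gauss} verifies it for the Gaussian model, with an absolute constant $C_0$.

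\begin{definition}
Let $A$ be symmetric with zero diagonal, and let $h=A\1$, $B\subset[n]$, $V=[n]\setminus B$ and $\chi>0$. For $\Delta\in\RR^{n\times2}$ put
\[
E(\Delta)_i=(A\Delta)_i-\chi1_{\{i\in B\}}\Delta_iJ\quad(i\in[n]),\qquad
r(\Delta)_j=\Delta_j-(A\Delta)_jJ/h_j\quad(j\in V).
\]
We call $A$ \emph{regular} with data $(B,\chi)$ if the following hold.
\begin{itemize}
\item[(R1)] $\|A-\frac\lambda n\1\1^T\|_\op\le3$, $|B|\le\kappa^{10}n$, $h_j\ge\lambda/3$ on $V$, $\frac12\le\lambda\chi\le2$, and $\#\{i:h_i<36\}\le\mu/\kappa$.
\item[(R2)] If the second column of $\Delta$ sums to zero and $|U|\le2\kappa^{10}n$, then
\[
\|E(\Delta)_U\|\le\kappa^4\|\Delta\|+C_0\|r(\Delta)\|.
\]
\item[(R3)] For each $i\in B$ there is $p\in\RR^n$ supported on $V$, with $\|p\|\le1$ and $\|p\|_\infty\le1/(\kappa\sqrt n)$, such that $(Ap)_i$ and $p^T(\diag(h)-A)p$ are both within $\kappa^4$ of $\chi$.
\end{itemize}
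An index $i\in B$ is \emph{soft} if $|h_i|<\chi-\kappa$, \emph{stiff} if $|h_i|>\chi+\kappa$, and \emph{marginal} otherwise.
\end{definition}

We need two elementary bounds. Let $a>0$, and suppose that $aq_\star+\beta$ is a nonnegative multiple of a unit vector $q$. Then
\begin{equation}\label{eq:normalize}
|q-q_\star|\le\frac{2|\beta|}a,\qquad
\Big|q-q_\star-\frac{\beta J}a\Big|\le\min\Big(\frac{3|\beta|}a,\frac{C|\beta|^2}{a^2}\Big).
\end{equation}
The first follows from $a(q-q_\star)=(a-|aq_\star+\beta|)q+\beta$. The second follows from the first, and from Taylor's formula when $|\beta|\le a/2$. They apply to the rows of a second-order critical point, because $(AQ)_i=\Lambda_iq_i$ and $\Lambda_i=H_{ii}\ge0$.

\begin{lemma}\label{lem:shape}
Let $A$ be regular, let $Q$ be a normalized second-order critical point, and let $E=E(D)$. Let $T(Q)$ consist of the marginal indices and the indices with $|E_i|>\kappa^3$. Then:
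\begin{itemize}
\item[(a)] $\|D\|^2\le6\mu/\kappa\le\kappa^{48}n$ and $\|D_V\|\le C\|D\|/\lambda$;
\item[(b)] $\|E_B\|\le C\kappa^4\|D\|$, and at most $C\kappa\mu$ indices have $|E_i|>\kappa^3$;
\item[(c)] if $i\notin T(Q)$ is stiff, then $\Lambda_i\ge\chi+\kappa/2$ and $|x_i-\sign h_i|\le4|E_i|^2/\kappa^2$;
\item[(d)] if $i\notin T(Q)$ is soft, then $y_i^2\ge\kappa$, $|\Lambda_i-\chi|\le\kappa^{5/2}$ and $|x_i-h_i/\chi|\le\kappa$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) This is a contraction argument of the kind used by \citet{GZ}. Let $M=A-\frac\lambda n\1\1^T$ and $b=\lambda(1-\1^Tx/n)$. By \eqref{eq:BBV}, $b\le24$. We have $(AQ)_i=(h_i-b)q_\star+(MD)_i$, so \eqref{eq:normalize} gives
\[
|D_i|\le2|(MD)_i|/(h_i-24)\qquad\text{if }h_i\ge36 .
\]
Since $\|MD\|\le3\|D\|$, this proves the bound on $D_V$. It also gives $\|D\|^2\le\|D\|^2/4+4\mu/\kappa$.

(b) Let $U=B\cup\{i:|E_i|>\kappa^4\}$. Since $\|E\|\le2\lambda\|D\|$, part (a) gives $|U|\le2\kappa^{10}n$. For $j\in V$ we have $(AQ)_j=h_jq_\star+E_j$. Use the linear bound in \eqref{eq:normalize} on $V\cap U$ and the quadratic bound on $V\setminus U$ to get
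\[
\|r(D)\|\le\tfrac9\lambda\|E_U\|+\kappa^4\|D\| .
\]
With (R2), this yields $\|E_U\|\le C\kappa^4\|D\|$. The indices with $|E_i|>\kappa^3$ lie in $U$, so there are at most $C\kappa^2\|D\|^2\le C\kappa\mu$ of them.

(c) For $i\in B$, the first-order condition reads
\begin{equation}\label{eq:site}
\Lambda_iq_i=h_iq_\star+\chi q_iJ+E_i,\qquad\text{that is,}\qquad
\Lambda_ix_i=h_i+E_{i1},\quad(\Lambda_i-\chi)y_i=E_{i2}.
\end{equation}
If $i\notin T(Q)$ is stiff, the first equation gives $\Lambda_i\ge\chi+\kappa/2$ and $\sign x_i=\sign h_i$. The second then gives $1-|x_i|\le y_i^2\le4|E_i|^2/\kappa^2$.

(d) Here we use the Hessian. Take $p$ from (R3). We have $\diag(p)Q=pq_\star+\diag(p)D$ and $\|p\|_\infty\|D\|\le\kappa^{23}$. Also $|\Lambda_j-h_j|\le|(AD)_j|$ on $V$. Hence
\[
(Hp)_i=-x_i(Ap)_i+O(\lambda\kappa^{23}),\qquad p^THp=p^T(\diag(h)-A)p+O(\lambda\kappa^{23}).
\]
Testing $H\succeq0$ on $e_i+x_ip$ gives $\Lambda_i\ge\chi x_i^2-C\kappa^4$. If $i\notin T(Q)$ is soft, then \eqref{eq:site} implies
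\[
\chi|x_i|^3\le|h_i|+\kappa^3+C\kappa^4\le\chi-\kappa/2 .
\]
Thus $2y_i^2\ge1-|x_i|^3\ge\kappa/(2\chi)\ge2\kappa$. The second equation in \eqref{eq:site} now gives $|\Lambda_i-\chi|\le\kappa^{5/2}$, and the first gives $|\chi x_i-h_i|\le2\kappa^{5/2}\le\chi\kappa$.
\end{proof}

Next we show that the signs at the soft indices, together with the exceptional rows, determine $Q$.

\begin{lemma}\label{lem:stable}
Let $A$ be regular and let $Q,Q'$ be normalized second-order critical points with $T(Q)=T(Q')=T$ and $|T|\le\kappa^{10}n$. If $y_iy_i'>0$ for every soft $i\notin T$, then $\|Q-Q'\|\le\kappa^{-3}\|Q_T-Q'_T\|$.
\end{lemma}
\begin{proof}
Let $\Delta=Q-Q'$ and $U=B\cup T$. For $i\in B\setminus T$, subtract the two copies of \eqref{eq:site} and take the inner product with $\Delta_i$, which is orthogonal to $q_i+q_i'$. With $\bar\Lambda_i=(\Lambda_i+\Lambda_i')/2$, this gives
\[
\inner{E(\Delta)_i}{\Delta_i}=\chi\Delta_{i1}^2+(\bar\Lambda_i-\chi)|\Delta_i|^2 .
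\]
If $i$ is stiff, the right side is at least $\kappa|\Delta_i|^2/2$. If $i$ is soft, then $|y_i+y_i'|\ge2\sqrt\kappa$, and the same orthogonality gives $\Delta_{i1}^2\ge\kappa|\Delta_i|^2$. The right side is then at least $(\chi\kappa-\kappa^{5/2})|\Delta_i|^2$. In both cases $|\Delta_i|\le\kappa^{-2}|E(\Delta)_i|$.

For $j\in V\setminus T$, the map $\beta\mapsto(h_jq_\star+\beta)/|h_jq_\star+\beta|$ has derivative $J/h_j+O(\kappa^3/\lambda^2)$ on the disc $|\beta|\le\kappa^3$. So $|r(\Delta)_j|\le C\kappa^3|(A\Delta)_j|/\lambda^2$. For $j\in V\cap T$ we have $|r(\Delta)_j|\le|\Delta_j|+3|E(\Delta)_j|/\lambda$. Together with (R2), these bounds give
\[
\|r(\Delta)\|+\|E(\Delta)_U\|\le C\big(\kappa^3\|\Delta\|+\|\Delta_T\|\big).
\]
The second column of $\Delta$ sums to zero, so $\|A\Delta J\|\le3\|\Delta\|$ and $\|\Delta_V\|\le\|r(\Delta)\|+9\|\Delta\|/\lambda$. Adding the contributions of $T$, $B\setminus T$ and $V$,
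\[
\|\Delta\|\le(C\kappa+9/\lambda)\|\Delta\|+C\kappa^{-2}\|\Delta_T\|,
\]
which proves the claim.
\end{proof}

\subsection{The upper bound}

Lemma~\ref{lem:stable} leaves open that many local maxima crowd together, with almost the same exceptional rows. This cannot happen if their Hessians are well conditioned. We reduce to that case by a shift of the cost matrix which keeps a given point critical and increases its curvature.

\begin{proposition}\label{prop:upper}
Under the assumptions of Theorem~\ref{thm:count}, with high probability there are at most $2^{(1+o(1))\mu}$ second-order critical points up to rotation.
\end{proposition}
\begin{proof}
Let $k=2\sqrt\kappa\,\mu$. There are a deterministic $m=(1+o(1))\mu$ and a Borel set $\GGG$ of matrices, with $\PP(A\in\GGG)\to1$, on which the conclusions of Lemma~\ref{lem:gauss} hold with $m$ in place of $\bar m$. Let $\GGG'$ be the set of symmetric matrices with zero diagonal that lie within $n^{-2}$ of an element of $\GGG$ in operator norm. Every matrix in $\GGG'$ is regular and has at most $m$ soft indices. By Lemma~\ref{lem:shape}(b), its second-order critical points have $|T(Q)|\le k$. Call a critical point \emph{firm} if $v^THv\ge n^{-4}\|v\|^2$ for all $v\perp\1$.

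\emph{Step 1: a matrix in $\GGG'$ has at most $2^{m+1}n^{11k}$ normalized firm points.}
Divide the circle into at most $n^{10}$ arcs of length at most $n^{-9}$. Label a firm point by $T(Q)$, the arcs containing the rows in $T(Q)$, and the signs of $y_i$ at the other soft indices. There are at most $2^{m+1}n^{11k}$ labels.

By Lemma~\ref{lem:stable}, two points with the same label are within $n^{-8}$ of each other. Write the difference of their angles as $\theta'-\theta=v+t\1$, with $v\perp\1$ and $\|\theta'-\theta\|\le2n^{-8}$. The entries of the cost matrix are bounded, so the Hessian varies by $O(n^{-7})$ in operator norm along the segment from $\theta$ to $\theta'$. It also annihilates $\1$. Therefore
\[
0=\inner{\nabla f(\theta')-\nabla f(\theta)}v\le-(n^{-4}-Cn^{-7})\|v\|^2 .
\]
So $v=0$, and the normalization forces $t=0$.

\emph{Step 2: the shift.}
Let $A\in\GGG$ and let $Q$ be a normalized second-order critical point. By Lemma~\ref{lem:gauss}(c), each of the intervals $[0,0.1]$, $[0.4,0.5]$ and $[0.8,0.9]$ contains $h_i/\chi$ for more than $k$ indices. By Lemma~\ref{lem:shape}(d), $Q$ therefore has three rows whose spans make pairwise angles of at least $c$. In particular $Q$ has rank two.

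Let $\Pi$ be the orthogonal projector onto the column space of $Q$, and set
\[
A^+=A+n^{-2}(\Pi-\ddiag(\Pi))\in\GGG' .
\]
Since $\Pi Q=Q$, the point $Q$ is critical for $A^+$, with $H^+=H+n^{-2}(I-\Pi)\circ(QQ^T)\succeq H$.

We claim that it is firm. For $v\perp\1$, let $Z=(I-\Pi)\diag(v)Q$, so that $v^T(H^+-H)v=n^{-2}\|Z\|^2$. The rows of $Z$ are $Z_i=q_i(v_iI-\Xi)$ for some $2\times2$ matrix $\Xi$. Let $q^\perp$ denote $q$ rotated by a right angle. The quadratic form $q\mapsto\inner{q\Xi}{q^\perp}$ is at most $\|Z\|$ in absolute value at the three separated rows. Its coefficients are therefore $O(\|Z\|)$, which means that $\Xi=tI+O(\|Z\|)$ for some $t\in\RR$. Hence $|v_i-t|\le C\|Z\|$ for all $i$, and $\|v\|\le\|v-t\1\|\le C\sqrt n\,\|Z\|$. This proves the claim.

\emph{Step 3: comparing the counts.}
Remove the rotation by fixing $\theta_1=0$. The gradient $F(A,\theta)\in\RR^{n-1}$ in the other angles is linear in $A$. If $Q(\theta)$ has rank two, this linear map is onto, because the pairs with $\sin(\theta_i-\theta_j)\neq0$ form a connected graph. Let $\varrho(A)\propto\exp(-\frac n4\|A-\EE A\|^2)$ be the density of $A$, and let $\tilde H$ be $H$ without its first row and column. For every Borel function $\Psi\ge0$ supported on rank-two configurations, the Kac--Rice formula states that
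\begin{equation}\label{eq:KR}
\EE\sum_{\theta:F(A,\theta)=0}\Psi(A,\theta)
=\int\omega(\theta)\int_{\ker F(\cdot,\theta)}\Psi(A,\theta)\,|\det\tilde H(A,\theta)|\,\varrho(A)\,dA\,d\theta .
\end{equation}
Here $1/\omega(\theta)$ is the product of the $n-1$ singular values of $F(\cdot,\theta)$. (This is the coarea formula applied to the two projections of the manifold $\{F=0\}$; see \citealp[Chapter~6]{AW}.)

For fixed $\theta$, the map $A\mapsto A^+$ is a translation of $\ker F(\cdot,\theta)$. Suppose that $A\in\GGG$ and that $\theta$ is second-order critical for $A$. By Step~2, $A^+\in\GGG'$, the point $\theta$ is firm for $A^+$, and $\det\tilde H^+\ge\det\tilde H\ge0$. Moreover $|\inner{A-\EE A}\Pi|\le2\|A-\EE A\|_\op\le8$, so $\varrho(A)\le2\varrho(A^+)$. Applying \eqref{eq:KR} twice and then Step~1,
\[
\EE\big[1_{\GGG}\cdot\#\{\text{second-order critical }\theta\}\big]
\le2\,\EE\big[1_{\GGG'}\cdot\#\{\text{firm }\theta\}\big]\le2^{m+2}n^{11k}.
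\]
Since $k\log n\le2\mu/\log n$ and $\mu\to\infty$, Markov's inequality completes the proof.
\end{proof}

\subsection{The lower bound}

We prescribe the signs of $y_i$ on a set $R$, maximize $f$ under these constraints, and show that no constraint is active. This needs an estimate for each single row of the maximizer. Leave-one-out arguments such as that of \citet{ZB} obtain these from a contraction property, which is not available for the marginal rows. We use instead the principle that the near-maximizers of a Gaussian process form a set of small Gaussian width, as one sees by slightly resampling the noise \citep{Chatterjee,DEZ,Ota}.

To keep some noise for resampling, write $g=\sqrt{1-\kappa^2}\,g'+\kappa g''$ with $g',g''$ independent standard Gaussian vectors. Set
\[
\alpha_i=\lambda\big(\lambda+\sqrt{1-\kappa^2}\,g_i'\big),\qquad R_0=\{i:|\alpha_i|\le1-\lambda^{-1/4}\}.
\]
Then $|R_0|$ is binomial. As $\lambda\to\infty$ we have $\lambda\kappa\to0$, so its mean is $(1+o(1))\mu$ by \eqref{eq:tail}. Let $R$ consist of the first $\lfloor\min(|R_0|,e^{1/\kappa},\kappa^{10}n)\rfloor$ elements of $R_0$.

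\begin{proposition}\label{prop:lower}
If $\lambda_0\le\lambda\le2\sqrt{\log n}$, then $N\ge(1-\kappa)2^{|R|-1}$ with probability at least $1-C\kappa$.
\end{proposition}
\begin{proof}
Fix $s\in\{\pm1\}^n$. We show that, with probability at least $1-C\kappa^2$, there is a normalized local maximum with $\1^Tx>0$ and $s_iy_i>0$ for all $i\in R$. This suffices. Indeed, by Markov's inequality, with probability at least $1-C\kappa$ all but a fraction $\kappa$ of the sign patterns on $R$ then occur. The matrix $QQ^T$ determines such a $Q$ up to $y\mapsto-y$.

We work with $f(Q)=\frac12\inner Q{\hat AQ}$ and $h=\hat A\1=Pg+\lambda_1\1$. Write $u=\1-x$ and $\bar u=\1^Tu/n$. Define
\[
\Omega=\{Q\text{ feasible}:\ \1^Ty=0,\ \bar u\le\kappa^{10},\ s_iy_i\ge0\text{ for }i\in R\},\qquad f^*=\max_\Omega f .
\]
This set depends only on $g'$, and on it $\|D\|^2=2n\bar u\le2\kappa^{10}n$. Suppose a maximizer satisfies all the inequality constraints strictly. Then it is a local maximum of \eqref{eq:BM}, because every nearby feasible point can be brought into $\Omega$ by a small rotation.

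With probability at least $1-C\kappa^2$,
\begin{equation}\label{eq:global}
\begin{gathered}
\|G\|_\op\le3,\qquad\|\hat A-\tfrac\lambda n\1\1^T\|_\op\le3,\qquad\|g\|\le2\sqrt n,\\
|\lambda_1-\lambda|+|\1^Tg|/n\le\kappa,\qquad\sum_j|g_j|1_{\{|g_j|>\lambda/2\}}\le\kappa^{10}n .
\end{gathered}
\end{equation}
The last bound follows from Markov's inequality, since the sum has mean at most $\kappa^{12.5}n$. We intersect with this event below, but never condition on it.

\emph{Step 1: the constraint on $\bar u$.}
By \eqref{eq:global}, every $Q\in\Omega$ satisfies
\[
f(Q)-f(\1q_\star)=-\inner hu+\tfrac12\inner D{\hat AD}\le-(\lambda/2-5)\,n\bar u+2\kappa^{10}n .
\]
Since $\1q_\star\in\Omega$, every $Q\in\Omega$ with $f(Q)>f^*-1$ has $\bar u\le\kappa^{10}/2$.

\emph{Step 2: a width bound.}
Let $Z=Z(Q)=(1-\bar u)Pu$, so that $\|Z\|\le\kappa^5\sqrt{2n}$ on $\Omega$. By \eqref{eq:coupling}, the restriction of $f$ to $\Omega$ depends on $g''$ only through the term $-\kappa\inner{g''}Z$. With an independent $\zeta\sim\NNN(0,I/n)$, define
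\[
\Gamma=\EE_\zeta\max_\Omega\big[f-f^*+\kappa^{-1}\inner\zeta Z\big]\ge0 .
\]
The vector $\kappa g''-\kappa^{-1}\zeta$ has the law of $b\kappa g''$, where $b=(1+\kappa^{-4}/n)^{1/2}$. So $\EE\Gamma$ is the change in $\EE f^*$ when $g''$ is multiplied by $b$, and
\[
\EE\Gamma\le(b-1)\,\kappa\,\EE\|g''\|\cdot\kappa^5\sqrt{2n}\le\kappa^2 .
\]
Thus $\Gamma\le1$ with probability at least $1-\kappa^2$.

Now condition on $g'$, fix $i\in R$, and let $\Omega_i=\Omega\cap\{y_i=0\}$. We show that if \eqref{eq:global} holds and $\Gamma\le1$, then $f^*$ is not attained on $\Omega_i$, except on an event of conditional probability at most $C\exp(-\kappa^{-3/2})$. Since $|R|\le e^{1/\kappa}$, a union bound then completes the proof.

\emph{Step 3: leaving row $i$ out.}
Let $p=Pe_i/\|Pe_i\|$, $P'=P-pp^T$ and $w=P'Gp$. Then $w\sim\NNN(0,P'/n)$, so $w_i=0$ and $\1^Tw=0$. The vector $w$ is independent of the $\sigma$-field $\FFF$ generated by $P'GP'$, $p^TGp$, $g'$, $g''$ and $\lambda_1$. The matrix $A_0=\hat A-wp^T-pw^T$ is $\FFF$-measurable. With $f_0(Q)=\frac12\inner Q{A_0Q}$,
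\begin{equation}\label{eq:cavity}
f(Q)-f_0(Q)=\frac{(u_i-\bar u)\inner wu+y_i\inner wy}{\sqrt{1-1/n}}\qquad(Q\in\Omega).
\end{equation}
Let $Q^\circ$ be an $\FFF$-measurable maximizer of $f_0$ on $\Omega_i$. Put $d=f_0(Q^\circ)-f_0\ge0$ on $\Omega_i$, and
\[
\Gamma_i=\EE_\zeta\max_{\Omega_i}\big[-2d+\kappa^{-1}\inner\zeta Z\big].
\]
Given $\FFF$, consider the two variables $\max_{\Omega_i}[-2d\pm\kappa^{-1}\inner wZ]$. Their means are at most $\Gamma_i$ by Jensen's inequality, since $w$ has the law of $P'\zeta$. They are $\sqrt2\kappa^4$-Lipschitz functions of a standard Gaussian vector. So both are at most $\Gamma_i+1$, except with probability $2\exp(-\kappa^{-8}/4)$. With $a=3\kappa(\Gamma_i+1)$, \eqref{eq:cavity} then gives $|f-f_0|\le3|\inner wZ|\le d+a$ on $\Omega_i$. That is,
\begin{equation}\label{eq:sandwich}
f_0(Q^\circ)-2d-a\le f\le f_0(Q^\circ)+a\qquad\text{on }\Omega_i .
\end{equation}

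Suppose that $f^*$ is attained on $\Omega_i$. Then \eqref{eq:sandwich} gives $f-f^*\ge-2d-2a$ on $\Omega_i$, whence
\[
1\ge\Gamma\ge\Gamma_i-2a=\Gamma_i-6\kappa(\Gamma_i+1).
\]
So $\Gamma_i\le2$ and $a\le9\kappa$. Evaluating at $Q^\circ$, where $d=0$, we obtain
\begin{equation}\label{eq:nearopt}
f(Q^\circ)\ge f^*-18\kappa .
\end{equation}
We have thus found a near-maximizer that is independent of $w$.

\emph{Step 4: tilting row $i$.}
We contradict \eqref{eq:nearopt}. Let $F=\{j\notin R:u_j^\circ\le\kappa^6\}$. Then $|F^c|\le2\kappa^4n$, and $|y^\circ_j|\le2\kappa^3$ on $F$. Let $K=A_0Q^\circ=hq_\star+A_0D^\circ$. Define $\ell_j=K_{j2}-K_{j1}y^\circ_j/x^\circ_j$ on $F$, and $\ell_j=0$ elsewhere. All of these are $\FFF$-measurable. By Gaussian tail bounds and concentration, except with probability $C\exp(-\kappa^{-3/2})$,
\begin{equation}\label{eq:local}
\begin{gathered}
\kappa|g_i''|\le\lambda^{-2},\qquad|p^TGp|\le\frac1{\kappa\sqrt n},\qquad\big|\|w\|^2-1\big|\le\kappa,\qquad\|w\|_4\le3n^{-1/4},\\
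|\inner w\xi|\le\frac{\|\xi\|}{\kappa\sqrt n}\quad\text{for }\xi\in\{u^\circ,\,y^\circ,\,\1_{F^c},\,\ell\}.
\end{gathered}
\end{equation}

We record some consequences of \eqref{eq:global} and \eqref{eq:local}. First, $h_i=\alpha_i/\lambda+O(\lambda^{-2})$, so $p^Tg=O(\lambda)$. Next, $\|A_0-\frac\lambda n\1\1^T\|_\op\le6$ and $\|A_0D^\circ\|\le C\lambda\kappa^5\sqrt n$. The identities $A_0\1=h$ and $A_0p=(p^TGp)p+(p^Tg)\1/n$ give $\|A_0e_i\|\le C/(\kappa\sqrt n)$. Therefore
\[
K_i=h_iq_\star+O(\kappa^4),\qquad\sum_j(K_{j1}-\lambda)^2\le Cn,\qquad\|\ell\|\le C\lambda\kappa^3\sqrt n .
\]
Finally, $\inner w{\1_F}=-\inner w{\1_{F^c}}=O(\kappa)$ and $\|w_{F^c}\|^2\le|F^c|^{1/2}\|w\|_4^2=O(\kappa^2)$.

Let $\beta=s_i\sqrt{1-\alpha_i^2}$ and $\delta=(\beta/\lambda)\,w\circ\1_F+\eta\1_F$, where $\eta=O(1/n)$ is chosen so that $\1^T\delta=-\beta$. Then
\[
\|\delta\|^2=\frac{\beta^2}{\lambda^2}+O(\kappa),\quad
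\inner w\delta=\frac\beta\lambda+O(\kappa),\quad
\inner\ell\delta=O(\kappa),\quad
\|\delta\|_4^2\le\frac C{\lambda^2\sqrt n},
\]
and in particular $\|\delta\|_\infty\le\kappa^3$. Define $Q$ by modifying $Q^\circ$ as follows. Replace row $i$ by $(\alpha_i,\beta)$. For $j\in F$, set $y_j=y_j^\circ+\delta_j$ and $x_j=\sqrt{1-y_j^2}$. On $F$,
\[
v_j:=x_j-x_j^\circ=-\frac{y_j^\circ}{x_j^\circ}\,\delta_j-\big(\tfrac12+O(\kappa^6)\big)\delta_j^2,
\]
so $\|v\|\le C\kappa^3$. The sum $\1^Tu$ increases by at most $2+\sqrt n\le\kappa^{10}n/2$. By \eqref{eq:nearopt} and Step~1, $Q\in\Omega$.

Let $\Delta=Q-Q^\circ$. We have $f_0(Q)-f_0(Q^\circ)=\inner K\Delta+\frac12\inner\Delta{A_0\Delta}$. The linear term is
\begin{align*}
\inner K\Delta
&=h_i(\alpha_i-x_i^\circ)+\inner\ell\delta-\sum_{j\in F}\big(\tfrac12+O(\kappa^6)\big)K_{j1}\delta_j^2+O(\kappa^4)\\
&=\frac{\alpha_i(\alpha_i-x_i^\circ)}\lambda-\frac{\beta^2}{2\lambda}+O(\lambda^{-2}),
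\end{align*}
where we used $\sum_j|K_{j1}-\lambda|\delta_j^2\le C\sqrt n\,\|\delta\|_4^2$. The quadratic term is at most
\[
C\|A_0e_i\|+C\lambda\|v\|^2+\lambda/n+6\|\delta\|^2=O(\lambda^{-2})
\]
in absolute value. The right side of \eqref{eq:cavity} is $O(\kappa)$ at $Q^\circ$, and it is $\beta^2/\lambda+O(\kappa)$ at $Q$. Adding these terms, and using $x_i^\circ=\pm1$ and $\alpha_i^2+\beta^2=1$,
\[
f(Q)-f(Q^\circ)=\frac{(\alpha_i-x_i^\circ)^2}{2\lambda}+O(\lambda^{-2})\ge\frac{\lambda^{-3/2}}4>18\kappa .
\]
This contradicts \eqref{eq:nearopt}.
\end{proof}

\appendix
\section{Some Gaussian estimates}

Let $t_i=\lambda(\lambda+g_i)$. By the Gaussian tail asymptotics, as $\lambda\to\infty$ and uniformly for $|t|\le2$,
\begin{equation}\label{eq:tail}
\PP(t_i\le t)=\Phi(-\lambda+t/\lambda)=(e^t+o(1))\,\Phi(-\lambda).
\end{equation}
In particular, $\bar m=\#\{i:|t_i|\le1+\lambda^{-1/2}\}$ is binomial with mean $(1+o(1))\mu$.

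\begin{lemma}\label{lem:gauss}
Let $20\sqrt{\log\log n}\le\lambda\le2\sqrt{\log n}$. With high probability there are $B$ and $\chi$ such that every symmetric $A'$ with zero diagonal and $\|A'-A\|_\op\le n^{-2}$ has the following properties, with $h=A'\1$.
\begin{itemize}
\item[(a)] $A'$ is regular with data $(B,\chi)$ and has at most $\sqrt\kappa\,\mu$ marginal indices.
\item[(b)] $A'$ has at most $\bar m$ soft indices.
\item[(c)] If $\mu\to\infty$, then $\#\{i:h_i/\chi\le t\}=(e^t+o(1))\,n\Phi(-\lambda)$, uniformly for $|t|\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
All the estimates below hold with high probability. We have $\|G\|_\op\le3$, $\|g\|\le2\sqrt n$ and $\|\hat A-\frac\lambda n\1\1^T\|_\op\le2.5$. The diagonal entries of $\hat A$, and the numbers $\lambda_1-\lambda$ and $\1^Tg/n$, are $O(\sqrt{\log n/n})$. Since $n^{-1/3}\le\kappa^8$, every $A'$ in the statement satisfies
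\[
\|A'-\hat A\|_\op\le\kappa^8,\qquad\|h-\lambda\1-g\|_\infty\le\kappa^8 .
\]
Define
\[
B=\{i:|g_i|>\lambda/2\},\qquad S=\diag(\lambda\1+g)_{VV}-G_{VV},\qquad\chi=\tfrac1n\trace S^{-1}.
\]

\emph{Property (R1).} We have $\EE|B|\le2\kappa^{12.5}n$ and $\EE\#\{i:\lambda+g_i<37\}\le e^{C\lambda}\mu$. Markov's inequality gives the two cardinality bounds. The spectrum of $S$ lies in $[\lambda/3,2\lambda]$. Moreover $\chi$ lies between the two numbers $\frac1n\sum_{j\in V}(\lambda+g_j\pm3)^{-1}$, so $\lambda\chi=1+O(1/\lambda)$. The rest of (R1) is immediate.

\emph{The counts.} The number $\chi$ is a function of $(B,g_V,G)$. Given these, each $g_i$ with $i\in B$ is a standard Gaussian conditioned on $|g_i|>\lambda/2$. A marginal index satisfies $\big||\lambda+g_i|-\chi\big|\le2\kappa$. On the event $\lambda\chi\le2$, the expected number of such indices is therefore at most
\[
Cn\kappa\,e^{-(\lambda-3/\lambda)^2/2}\le C\lambda\kappa\mu=o(\sqrt\kappa\,\mu).
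\]
This bounds the number of marginal indices. Also $h_i/\chi=t_i+O((1+|t_i|)/\lambda)$ for all $i$, which gives (b). Together with \eqref{eq:tail}, Chebyshev's inequality and monotonicity in $t$, it gives (c).

\emph{Restricted norms.} Put $\rho=\lambda\kappa^5$. By \eqref{eq:coupling}, $\hat A=G+(\xi\1^T+\1\xi^T)/n$, where $\xi=Pg-G\1+b\1$ for a scalar $b=O(\lambda)$. In particular $\|\xi\|\le C\lambda\sqrt n$. We claim that, simultaneously for all $|U|\le2\kappa^{10}n$,
\begin{equation}\label{eq:restricted}
\begin{gathered}
\|G_{UB}\|_\op+\|G_{U\cap V,V}S^{-1}G_{VB}\|_\op+\|G_{BV}S^{-1}G_{VB}-\chi I\|_\op\le C\rho,\\
\|G_{BV}S^{-1}\1\|+\|\xi_U\|\le C\rho\sqrt n .
\end{gathered}
\end{equation}
The set $B$ is independent of $G$. Given $g$ and $G_{VV}$, the block $G_{VB}$ has independent $\NNN(0,1/n)$ entries, while $S^{-1}$ and $G_{VV}S^{-1}$ have operator norm at most $1$. So each of the first two matrices, tested against fixed unit vectors, gives a centered Gaussian of variance $O(1/n)$. The same holds for the vectors $G_{BV}S^{-1}\1/\sqrt n$ and $(Pg-G\1)/\sqrt n$. By Bernstein's inequality, the quadratic form of the third matrix at a fixed unit vector exceeds $t\le1$ in absolute value with probability at most $2e^{-cnt^2}$.

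Taking $1/4$-nets over all sets $U$ requires $\exp(O(\lambda^2\kappa^{10}n))=\exp(O(\rho^2n))$ tests, and $\rho^2n\to\infty$. A union bound proves \eqref{eq:restricted}. It follows that $\|(A'-G)_U\|_\op\le C\rho$.

\emph{Property (R2).} Let $\Delta=[v\ y]$ with $\1^Ty=0$, and let $r=r(\Delta)$. The first column of $r$ is $v_V$. Hence $\|(A'v)_U\|\le C\rho\|v\|+3\|r\|$.

For the second column, $\hat Ay=Gy+a\1$ with $a=\xi^Ty/n$. The definition of $r$ gives
\[
y_V=S^{-1}G_{VB}y_B+aS^{-1}\1+O(\|r\|+\kappa^8\|y\|),
\]
where the error is in Euclidean norm. Sum the entries of this identity. We have $|\1^Ty_V|=|\1^Ty_B|\le\rho\sqrt n\,\|y\|$ and $\1^TS^{-1}\1\ge n/(4\lambda)$. With \eqref{eq:restricted}, this gives $|a|\sqrt n/\lambda\le C(\rho\|y\|+\|r\|)$. Consequently
\[
y_V=S^{-1}G_{VB}y_B+O(\rho\|y\|+\|r\|).
\]
Substitute this into $(A'y)_U=G_{UB}y_B+G_{UV}y_V+(A'-G)_Uy$ and use \eqref{eq:restricted} again. We obtain $\|E(\Delta)_U\|\le C\rho\|\Delta\|+C_0\|r\|$ with $C_0$ absolute, and $C\rho\le\kappa^4$.

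\emph{Property (R3).} Take $p=S^{-1}G_{Vi}$, extended by zero. Then $\|p\|\le9/\lambda$. Given $g$ and $G_{VV}$, its entries are centered Gaussians of variance at most $1/n$. So $\|p\|_\infty\le3\sqrt{\log n/n}\le1/(\kappa\sqrt n)$ for all $i\in B$. By \eqref{eq:restricted}, $(Gp)_i=p^TSp=\chi+O(\rho)$ and $|\1^Tp|\le C\rho\sqrt n$. Also $|\xi^Tp|\le C\sqrt n$. Hence $(A'p)_i=\chi+O(\rho)$ and
\[
p^T(\diag(h)-A')p=p^TSp-\tfrac2n(\xi^Tp)(\1^Tp)+O(\kappa^8)=\chi+O(\rho).\qedhere
\]
\end{proof}

\end{document}
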